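# On Strong Sufficient Statistics Relative to an Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vereshchagin (CiE 2013) constructed "strange" strings, whose minimal sufficient statistics cannot be obtained from the string by a short total program. We ask how much computational power makes this phenomenon disappear. We let the total program query an oracle $X$, while the quality of models is still measured without the oracle and with logarithmic precision. We determine the program length needed to find optimal models for all $n$-bit strings. Up to $O(\log n)$ in both the argument and the value, it is the least $X$-complexity of a total extension of the universal partial predicate on inputs of length at most $n$. For every large $n$ there is also a single $n$-bit string such that any oracle that helps to find an approximately minimal sufficient statistic for it helps equally well with all strings of length at most $n/5$. Finally, $X$ computes polynomial-size lists containing optimal models if and only if it computes a diagonally noncomputable function bounded by a polynomial in the length of its argument.

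## 1 Introduction

### 1.1 Sufficient statistics

A *model* for a binary string $x$ of length $n$ is a finite set $A\ni x$. It is an *$(i,j)$-description* of $x$ if $C(A)\le i$ and $\log|A|\le j$, where $C$ denotes Kolmogorov complexity. The pairs $(i,j)$ for which such a description exists form the *structure set* $P_x$. Informally, the optimal models are those whose parameters lie within $O(\log n)$ of the boundary of $P_x$.

A model is an *$\varepsilon$-sufficient statistic* for $x$ if
$$C(A)+\log|A|\le C(x)+\varepsilon .$$
When $\varepsilon=O(\log n)$, one regards $A$ as the useful information in $x$, and the position of $x$ in $A$ as noise [6, 15]. The simplest sufficient statistics are called *minimal* (MSS).

### 1.2 Strong statistics and strange strings

Every sufficient statistic for $x$ can be computed from $x$ by a short program, but that program may diverge on other inputs. Vereshchagin [13] proposed to require a short *total* program. Let $CT(A|x)$ be the least length of a total program mapping $x$ to $A$. The model $A$ is *$l$-strong* if $CT(A|x)\le l$.

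In [14] he showed that this requirement cannot always be met. For instance, some strings of length $n$ have an MSS of complexity about $n/3$, whereas all their $n/3$-strong sufficient statistics have complexity about $2n/3$, that of the string itself. Such strings are now called *strange*. Strings whose whole structure set is attained by strong models are called *normal*. Strong models were studied further in [11, 15, 1].

### 1.3 Finding models with an oracle

The result of [14] says that a certain task cannot be done by an algorithm. We ask how hard this task is: *which oracles allow short total programs to separate useful information from noise?*

Let $CT^X(A|x)$ be the least length of a program that, with oracle $X$, halts on all inputs and maps $x$ to $A$. We call $A$ *$l$-strong relative to $X$* if $CT^X(A|x)\le l$. The quantities $C(x)$, $C(A)$ and $P_x$ are **not** relativized. Thus the models sought remain the same, and only the means of finding them change. (If everything were relativized, the proof in [14] would produce new strange strings and say nothing about the old ones.)

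*Example 1.* With the halting problem as an oracle, a program can test whether a computation halts before running it. Hence $CT^X(A|x)\le C(A|x)+O(1)$, and every sufficient statistic becomes strong.

Minimal sufficient statistics are known to carry information about the halting problem [15]. So one might expect Example 1 to be essentially the only example. We will see that it is not.

### 1.4 Completions

Let $u(p)$ be the bit printed by the program $p$, if it prints one. This is the *universal partial predicate*. An *$m$-completion* is a Boolean function on all strings of length at most $m$ that agrees with $u$ wherever $u$ is defined. A completion need not reveal which programs halt. Put
$$\pi_X(m)=\min\{C^X(f)\mid f\text{ is an $m$-completion}\},$$
where $C^X$ is complexity relative to $X$.

The oracles that compute a total extension of $u$ are those that compute a complete consistent extension of Peano arithmetic. They are said to have *PA degree*. Completions were studied by Levin [10], who proved that a randomized algorithm produces an $m$-completion with probability at most $2^{-m+O(\log m)}$.

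The closest earlier results of the kind we seek concern compression. An oracle computes an injective map $F$ with $|F(x)|\le C(x)$ if and only if it has PA degree [9]. The analogous task for prefix complexity is strictly easier, but it still yields very slowly growing diagonally noncomputable functions [8]. To our knowledge, no such question has been considered for strong statistics.

### 1.5 Our results

We show that $\pi_X$ answers the question, for every oracle and with logarithmic precision in the argument and the value (Theorems 1 and 3). The lower bound rests on strange strings whose nontrivial models, if sufficiently simple, all encode values of $u$. If a constant factor in the length may be lost, then one such string suffices (Theorem 2). We also show that every computable growth rate with increments 0 or 1 occurs as $\pi_X$, up to a logarithmic term (Theorem 4). If one algorithm has to serve all strings, the answer is different (Theorem 5).

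Several ingredients are borrowed. Lemma 1 of [14] observes that strong models lie in a simple family of only exponential size. The arguments with maximal running times are standard in algorithmic statistics [15]. Our majority vote is the halving method of [2], combined with advice on the approximate size of a co-enumerable set, as in [10]. The diagonalization in Theorem 4 is Levin's [10], and one direction of Theorem 5 uses zero-error list decoding [5].

## 2 Preliminaries

We fix a machine $U$ such that for every machine $V$ there is a string $c_V$ with $U(c_Vp,y)=V(p,y)$ for all $p,y$. We also fix an oracle machine $U^X$ with the same property, where $c_V$ does not depend on $X$. They define $C$, $CT$, $C^X$ and $CT^X$. We omit an empty second argument. Thus $u(p)=U(p)$ if $U(p)$ is a single bit, and $u(p)$ is undefined otherwise.

Natural numbers and finite sets are identified with strings by computable bijections. Finite functions are given by their tables. Logarithms are binary, and in terms such as $c\log n$ they are rounded up. We always assume $n\ge2$. Hidden constants do not depend on the oracle, except in statements about one fixed oracle.

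We use symmetry of information and the counting bounds for complexity without comment. We also need the following facts.

- We have $\pi_X(m')\le\pi_X(m)+O(\log m)$ for $m'\le m$, since a completion can be restricted.
- There is a computable function that maps each $x$ to a list of $|x|^2$ strings containing a program $p$ with $U(p)=x$ and $|p|\le C(x)+O(1)$ [3, Theorem 1.1].
- If $S$ is a sum of independent indicator variables with mean $\mu$, then
$$\Pr[S\ge R]\le2^{-R}\quad\text{for all }R\ge6\mu. \tag{1}$$
- Chaitin's sequence $\Omega$ has two properties [4]. First, there is a computable $h(m)=m+O(\log m)$ such that $m$ and the first $h(m)$ bits of $\Omega$ effectively determine which programs of length at most $m$ halt. Second, $\Omega$ is Martin-Löf random. Hence it belongs to only finitely many members of any uniformly effectively open sequence of sets whose measures have a finite sum.

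## 3 Results

Throughout this section $c$ is a sufficiently large constant that depends only on the universal machines. We begin with the upper bound.

**Theorem 1.** *Let $x$ be a string of length $n$ and let $X$ be an oracle.*

*(a) If $(i,j)\in P_x$ and $i+j\le k\le n$, then $x$ has an $(i+c\log n,\,j)$-description $B$ with*
$$CT^X(B|x)\le\pi_X(k+c\log n)+c\log n .$$

*(b) If $A\subset\{0,1\}^n$ and $C(A|x)\le n$, then*
$$CT^X(A|x)\le C(A|x)+\pi_X(3n+c\log n)+c\log n .$$

To state the lower bounds we need two terms. Every $n$-bit string has models with $C(B)+\log|B|\le n+O(\log n)$, obtained by fixing a prefix. We call a model *nontrivial* if
$$C(B)+\log|B|\le n-c\log n .$$
We say that an $n$-bit string $x$ has *type $(i,j)$* if

- $x$ has an $(i+c\log n,\,j)$-description,
- $|C(x)-i-j|\le c\log n$, and
- $x$ has no nontrivial model of complexity at most $i$.

Up to logarithmic terms, this is the shape of the structure set in [14, Theorem 1]. If $i+j$ is well below $n$, such a string has an MSS of complexity about $i$ and log-cardinality about $j$.

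**Theorem 2.** *Let $m\le i$ and $i+j\le n-c\log n$. There is a set $A\subset\{0,1\}^n$ with $2^{j-1}\le|A|\le2^j$ and $C(A)\le i+c\log n$ such that all but at most $|A|/n$ of its elements $x$ have type $(i,j)$ and the following property. For every oracle $X$ and every nontrivial model $B$ for $x$ with $C(B)\le i+j-m-c\log n$,*
$$CT^X(B|x)\ge\pi_X(m)-c\log n .$$

The string $x$ is chosen before the oracle. For example, let $n$ be large, $i=m=\lfloor n/4\rfloor$ and $j=\lfloor n/2\rfloor$. Suppose that $x$ has an $n/5$-sufficient statistic of complexity at most $2n/5$ that is $l$-strong relative to $X$. This is a very rough approximation to an MSS. Nevertheless, Theorem 2 gives $\pi_X(m)\le l+O(\log n)$. By Theorem 1, *every* string of length at most $n/5$ then has optimal models, at all complexity levels, that are $(l+O(\log n))$-strong relative to $X$.

For the empty oracle, $\pi_X(m)=m+O(\log m)$ by Theorem 4 below. So Theorem 2 again yields strange strings, drawn with high probability from their MSS. In this special case the parameters of [14] are better, since there $B$ need not be $m$ bits simpler than $x$.

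In the example above, Theorems 1 and 2 differ by a constant factor in the argument of $\pi_X$. This loss disappears when we use several strings.

**Theorem 3.** *Let $m\le k\le n-c\log n$. There are strings $x_0,\dots,x_m$ of length $n$, where $x_i$ has type $(i,k-i)$, with the following property. For every oracle $X$ there is $i$ such that every nontrivial model $B$ for $x_i$ with $C(B)\le i+(k-m)-c\log n$ satisfies*
$$CT^X(B|x_i)\ge\pi_X(m)-c\log n .$$

Let $\sigma_X(n)$ be the least $l$ such that, for every $n$-bit string $x$ and every $(i,j)\in P_x$, some $(i+c\log n,\,j)$-description of $x$ is $l$-strong relative to $X$.

**Corollary 1.** *For all large enough $n$ and all oracles $X$,*
$$\pi_X(n-6c\log n)-c\log n\ \le\ \sigma_X(n)\ \le\ \pi_X(n+c\log n)+c\log n .$$

In particular, we can describe the oracles that eliminate strange strings.

**Corollary 2.** *For every oracle $X$ the following are equivalent.*

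*(a) $\pi_X(m)=O(\log m)$.*

*(b) $\sigma_X(n)=O(\log n)$.*

*(c) For all $x\in\{0,1\}^n$ and $\varepsilon\le n/2$, every $\varepsilon$-sufficient statistic $A\subset\{0,1\}^n$ for $x$ is $(\varepsilon+O(\log n))$-strong relative to $X$.*

*(d) For all large $n$, every $n$-bit string of type $(\lfloor n/4\rfloor,\lfloor n/2\rfloor)$ has an $n/5$-sufficient statistic of complexity at most $2n/5$ that is $O(\log n)$-strong relative to $X$.*

Every oracle of PA degree satisfies (a). In contrast, almost every oracle has $\pi_X(m)\ge m-O(\log m)$. Indeed, a randomized algorithm can guess a program of length at most $a$ and use its own coins as the oracle. Levin's bound therefore gives $\Pr[\pi_X(m)\le a]\le2^{a-m+O(\log m)}$, and the Borel–Cantelli lemma applies.

Can an oracle help only partially? The next theorem shows that it can, to any prescribed extent.

**Theorem 4.** *Let $d:\mathbb N\to\mathbb N$ be computable, with $d(0)=0$ and $d(m)-d(m-1)\in\{0,1\}$ for all $m\ge1$. Let $X$ be obtained from $\Omega$ by setting the $m$th bit to zero whenever $d(m)>d(m-1)$. Then $\pi_X(m)=d(m)+O(\log m)$, and hence $\sigma_X(n)=d(n)+O(\log n)$.*

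The definition of a strong model allows different short programs for different strings. One may instead ask for a single algorithm that outputs a short list of candidates, as [3] does for shortest programs.

**Theorem 5.** *For every oracle $X$ the following are equivalent.*

*(a) There are a constant $e$ and an $X$-computable function $L$ that maps each string $x$ of length $n\ge2$ to a list of at most $n^e$ sets. For every $(i,j)\in P_x$, this list contains an $(i+e\log n,\ j+e\log n)$-description of $x$.*

*(b) $X$ computes a total function $g:\{0,1\}^*\to\mathbb N$ such that $g(p)$ is bounded by a polynomial in $|p|$, and $g(p)\ne U(p)$ whenever $U(p)$ is defined.*

*Remark 1.* These conditions are strictly weaker than having PA degree. For every computable, nondecreasing, unbounded bound that is at least 2, some diagonally noncomputable function obeys the bound and computes no Martin-Löf random sequence [7]. Such a function does not have PA degree. For a slow enough bound it satisfies (b).

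*Remark 2.* The conditions of Theorem 5 imply condition (d) of Corollary 2, and the converse fails. There is a Turing incomplete enumerable set $X$ with $K^X\le K^{\emptyset'}+O(1)$, where $K$ is prefix complexity [12, Section 6.3]. For this set $\pi_X(m)=O(\log m)$. By Arslanov's completeness criterion [4], an incomplete enumerable set computes no diagonally noncomputable function.

## A Appendix: Proofs

We first note that a completion extends any partial computable function, provided its table is small enough.

**Lemma 1.** *For every partial computable function $\varphi$ there are a constant $c_\varphi$ and an algorithm with the following property. Given $a$, $b$ and an $m$-completion with $m\ge a+b+c_\varphi\log(b+2)$, it outputs a total function on the strings of length at most $a$. This function equals $\varphi(z)$ whenever $\varphi(z)$ is defined and has length less than $2^b$.*

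*Proof.* Let $\bar b$ be a self-delimiting code of $b$. Consider the machine $V$ that, on input $\bar b\,t\,z$ with $|t|=b$, pads $\varphi(z)$ by $10\dots0$ to length $2^b$ and prints bit number $t$. Given a completion $f$, read the bits $f(c_V\bar b\,t\,z)$ for all $t$ and remove the padding. If all these bits are zero, return the empty string. ∎

**Proof of Theorem 1.** (a) Enumerate without repetition the sets $A_1,A_2,\dots$ of complexity at most $i$ and cardinality at most $2^j$. There are fewer than $2^{i+1}$ of them. Let $A_r$ be the first one containing $x$, and let $B=A_r\cap\{0,1\}^n$. Then $B$ is an $(i+O(\log n),j)$-description of $x$.

Consider two partial computable functions.

- The first maps $(i,j,p)$ to the number of the first set containing $U(p)$. We need it for arguments of length $k+O(\log n)$ and values of length $O(n)$.
- The second maps $(n,i,j,r)$ to the concatenation of the elements of $A_r\cap\{0,1\}^n$. Its arguments have length $i+O(\log n)$, and its values have length at most $n2^j$.

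By Lemma 1, a $(k+c\log n)$-completion yields total extensions of both functions on these ranges.

Our program contains $n,i,j,k$ and a shortest $X$-program for such a completion. It also contains the position, in the list of [3], of a program $p$ for $x$ with $|p|\le C(x)+O(1)\le k+O(\log n)$. On any input it computes the list, takes the entry in that position, and applies the two extensions in turn. If some step is inapplicable, it returns the empty set. This program is total with oracle $X$, maps $x$ to $B$, and has the required length.

(b) Apply Lemma 1 to the function that maps $(n,x,p)$, where $|x|=n$ and $|p|\le n$, to the characteristic vector of the set $U(p,x)\cap\{0,1\}^n$. Here $a=2n+O(\log n)$ and $b=n+1$. The total program contains $n$, a shortest program $p$ for $A$ given $x$, and an $X$-program for the completion. ∎

We turn to the lower bounds. By the next lemma, it suffices to narrow a completion down to exponentially many candidates.

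**Lemma 2.** *Let $\mathcal G$ be a set of at most $2^t$ Boolean functions on the strings of length at most $m$. If $\mathcal G$ contains an $m$-completion, then $\pi_X(m)\le C^X(\mathcal G)+O(\log(t+2))$.*

*Proof.* Let $N\ge1$ be the number of completions in $\mathcal G$, and let $s\le t$ be the integer with $2^s\le N<2^{s+1}$. Given $\mathcal G$ and $s$, enumerate the graph of $u$ and discard the functions that contradict it. Stop when fewer than $2^{s+1}$ functions remain, which eventually happens. The completions form a strict majority of the remaining functions. Hence the pointwise majority of these functions agrees with $u$ wherever $u$ is defined. ∎

Next we encode strings by sets, so that any set with an unusually large intersection with a codeword narrows down the encoded string.

**Lemma 3.** *For all $j\le n$ and $b$ there are sets $G_y\subset\{0,1\}^n$ of cardinality $2^j$, indexed by the strings $y$ of length at most $2^b$, with the following property. For every $B\subset\{0,1\}^n$, fewer than $2^n$ strings $y$ satisfy*
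$$|G_y\cap B|\ge\max\{2^{b+2},\ 6\cdot2^{j-n}|B|\}. \tag{2}$$

*Proof.* To form $G_y$, append to each $j$-bit string a random string of length $n-j$. All choices are independent. Put $r=2^{b+2}$. There are fewer than $2^{2^b+1}\le2^{r-2}$ indices $y$.

For fixed $B$ and $y$, the number $|G_y\cap B|$ is a sum of independent indicators with mean $2^{j-n}|B|$. By (1), inequality (2) has probability at most $2^{-r}$. These events are independent for distinct $y$. So the probability that some $B$ satisfies (2) for $2^n$ distinct indices is at most
$$2^{2^n}\left(2^{r-2}\,2^{-r}\right)^{2^n}<1. \qquad ∎$$

Given $n,j,b$, we use the first such family, found by exhaustive search. For a finite set $B$, let $\mathrm{Dec}(B)$ consist of all $y$ for which (2) holds with $B$ replaced by some shift $(B\cap\{0,1\}^n)\oplus w$, where $w\in\{0,1\}^n$. The list $\mathrm{Dec}(B)$ is computable from $B,n,j,b$, and
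$$|\mathrm{Dec}(B)|\le2^{2n}.$$

Let $T(i)$ be the least natural number that bounds both the running time and the output (read as a number) of every halting program of length at most $i$. We use three properties of $T(i)$.

- It can be found from $i$ and the number of those programs. So $C(T(i))\le i+O(\log(i+2))$.
- Every larger number has complexity greater than $i$. In particular, $C(T(i))\ge i-O(1)$.
- It can be found from $i$ and any upper bound on it.

The main lemma hides any string that is simple given $T(i)$ in all sufficiently simple nontrivial models for $x$.

**Lemma 4.** *For every $c_0$ there is $c_1$ such that the following holds. Let $i+j\le n-c_1\log n$ and $b\le n$. Let $y$ be a string with $|y|\le2^b$ and $C(y|T(i))\le c_0\log n$. Then there is $A\subset\{0,1\}^n$ with $2^{j-1}\le|A|\le2^j$ and $C(A)\le i+c_1\log n$ such that all but at most $|A|/n$ of its elements $x$ have these properties:*

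*(a) $|C(x)-i-j|\le c_1\log n$;*

*(b) if $B\ni x$ and $C(B)+\log|B|\le n-c_1\log n$, then $C(B)>i$;*

*(c) if $B$ is as in (b) and $C(B)\le i+j-b-c_1\log n$, then $y\in\mathrm{Dec}(B)$.*

*Proof.* Hidden constants in this proof may depend on $c_0$ but not on $c_1$.

Let $W$ be the union of all nonempty sets $D$ that are printed within $T(i)$ steps by some program $p$ with $|p|+\log|D|\le n-2\log n$. The programs of each length contribute at most $2^n/n^2$ elements, and there are at most $n$ lengths. Thus $|W|\le2^{n-1}$.

By averaging, for some $w\in\{0,1\}^n$ the set
$$A=(G_y\oplus w)\setminus W$$
has at least $2^{j-1}$ elements. Take the first such $w$. Then $A$ is computable from $T(i),y,n,j,b$. Therefore $C(A|T(i))=O(\log n)$ and $C(A)\le i+O(\log n)$.

All but at most $|A|/n$ elements $x\in A$ satisfy $C(x|T(i))\ge j-1-\log n$. Fix such an $x$. By symmetry of information,
$$C(x,T(i))\ge i+j-O(\log n). \tag{3}$$

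Let $B\ni x$ satisfy $C(B)+\log|B|\le n-2\log n$. Since $x\notin W$, a shortest program for $B$ runs for more than $T(i)$ steps. Hence $C(B)>i$, which proves (b).

That program, together with $O(\log n)$ further bits, determines $B$, $T(i)$ and $A$. Adding the position of $x$ in $A\cap B$, we obtain a description of the pair $(x,T(i))$. By (3),
$$\log|A\cap B|\ge i+j-C(B)-O(\log n). \tag{4}$$

We have $C(x)\le i+j+O(\log n)$ because $x\in A$. So for large $c_1$ we may apply (4) to $B=\{x\}$. This gives $C(x)\ge i+j-O(\log n)$ and proves (a).

Finally, let $B$ be as in (c). Substitute each of the two assumed bounds on $C(B)$ into (4). For large $c_1$ we get
$$\log|A\cap B|\ge b+2\qquad\text{and}\qquad\log|A\cap B|\ge j-n+\log|B|+3 .$$
Since $A\subset G_y\oplus w$, the shift $(B\cap\{0,1\}^n)\oplus w$ satisfies (2). Hence $y\in\mathrm{Dec}(B)$. ∎

For $c\ge c_1$, the strings $x$ provided by Lemma 4 have type $(i,j)$.

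**Proof of Theorem 2.** Let $y$ be the table of the $m$-completion that is zero wherever $u$ is undefined. Since $m\le i$, it is computable from $T(i)$ and $m$. Apply Lemma 4 with $b=m+1$ to obtain $A$. Let $x\in A$ have properties (a)–(c) of the lemma.

Let $B$ be as in the theorem. For $c\ge c_1+1$, property (c) gives $y\in\mathrm{Dec}(B)$. Let $q$ be a shortest program that is total with oracle $X$ and maps $x$ to $B$. Let $\mathcal G$ consist of the Boolean functions on strings of length at most $m$ whose tables belong to
$$\bigcup_{x'\in\{0,1\}^n}\mathrm{Dec}\bigl(U^X(q,x')\bigr).$$
Then $\mathcal G$ contains a completion, $|\mathcal G|\le2^{3n}$, and $C^X(\mathcal G)\le|q|+O(\log n)$. Lemma 2 gives $\pi_X(m)\le CT^X(B|x)+O(\log n)$. ∎

This proof needs $i\ge m$ to compute the table, and $j\ge m$ to store it. For Theorem 3 we use the fact that the entries that are hard to compute are few.

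**Lemma 5.** *Let $i,m\le n$. At most $2^{m-i+O(\log n)}$ halting programs of length at most $m$ run for more than $T(i)$ steps.*

*Proof.* Enumerate the halting programs of length at most $m$ in order of running time. Suppose that at least $2^s$ of them run for more than $T(i)$ steps. They occupy consecutive positions, so the position of one of them is divisible by $2^s$. Its running time then has complexity at most $m-s+O(\log n)$. This time exceeds $T(i)$, so its complexity exceeds $i$. Hence $s\le m-i+O(\log n)$. ∎

**Proof of Theorem 3.** Put $T(-1)=-1$. For $0\le i\le m$, let $y_i$ be the list of all pairs $(p,u(p))$ such that $|p|\le m$, the value $u(p)$ is defined, and the running time of $p$ lies in $(T(i-1),T(i)]$. Together these lists form the graph of $u$ on strings of length at most $m$.

We have $C(y_i|T(i))=O(\log n)$. By Lemma 5 (trivially for $i=0$), the list $y_i$ can be written as a string of length at most $2^{b_i}$, where $b_i=m-i+c_2\log n$ and $c_2$ is an absolute constant. Apply Lemma 4 to $y_i$ with $j=k-i$ and $b=b_i$. We obtain a string $x_i$ of type $(i,k-i)$ and a decoding map $\mathrm{Dec}_i$. For $c\ge c_1+c_2$, every nontrivial model $B$ for $x_i$ with $C(B)\le i+(k-m)-c\log n$ satisfies $y_i\in\mathrm{Dec}_i(B)$.

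Fix $X$. If some $x_i$ has no such model, there is nothing to prove. Otherwise, let $l$ be least such that every $x_i$ has such a model $B_i$ with $CT^X(B_i|x_i)\le l$. We must show that $\pi_X(m)\le l+O(\log n)$. Note that $l\le n+O(1)$, since $CT^X(B|x)\le C(B)+O(1)$.

Consider the programs of length at most $l$ that halt, with oracle $X$, on all $n$-bit inputs. Given $X$, $n$, $l$ and their number, we can find them all. Let $\mathcal F$ be the family of all their outputs on $n$-bit inputs. Then
$$C^X(\mathcal F)\le l+O(\log n),\qquad|\mathcal F|\le2^{n+l+1},$$
and $\mathcal F$ contains every $B_i$. Hence $y_i$ belongs to the set $Y_i=\bigcup_{B\in\mathcal F}\mathrm{Dec}_i(B)$, which has $2^{O(n)}$ elements.

With each tuple in $Y_0\times\dots\times Y_m$ associate a Boolean function on strings of length at most $m$. Its value at $p$ is 1 if and only if some member of the tuple is a list containing $(p,1)$. The tuple $(y_0,\dots,y_m)$ gives a completion. The set $\mathcal G$ of all these functions has $2^{O(n^2)}$ elements, and $C^X(\mathcal G)\le l+O(\log n)$. Lemma 2 finishes the proof. ∎

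**Proof of Corollary 1.** For $i+j\le n$, the upper bound is Theorem 1(a) with $k=n$. For $i+j>n$, take the set of $n$-bit strings that share their first $\max\{n-j,0\}$ bits with $x$. It is an $O(\log n)$-strong $(i+O(\log n),j)$-description.

For the lower bound, apply Theorem 3 with $k=n-3c\log n$ and $m=n-6c\log n$. By the definitions of type and of $\sigma_X$, every $x_i$ has an $(i+2c\log n,\,k-i)$-description that is $\sigma_X(n)$-strong relative to $X$. This description is nontrivial and meets the complexity bound of Theorem 3. ∎

**Proof of Corollary 2.** Corollary 1 shows that (a) implies (b). For $A$ as in (c), symmetry of information gives $C(A|x)\le\varepsilon+O(\log n)$, which is at most $n$ for large $n$. So (a) implies (c) by Theorem 1(b).

Each of (b) and (c) implies (d): apply it to the description from the definition of type, intersected with $\{0,1\}^n$. Finally, (d) and Theorem 2 give $\pi_X(\lfloor n/4\rfloor)=O(\log n)$ for all large $n$, which is (a). ∎

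**Proof of Theorem 4.** Call a position $m$ *marked* if $d(m)>d(m-1)$. For a sequence $Z$, let $Z^\circ$ be the result of setting its marked bits to zero. Thus $X=\Omega^\circ$.

Given $X$ and the $d(h(m))=d(m)+O(\log m)$ erased bits, we recover the first $h(m)$ bits of $\Omega$, and from them an $m$-completion. This proves the upper bound.

For the lower bound we define a partial computable predicate $\psi$, separately on each input length $s\ge2$. Put
$$M=h(s+\log s),\qquad a=d(M)-(M-s)-2\log s-3 .$$
Then $a\ge d(s)-O(\log s)$. Define the *weight* of a function $f:\{0,1\}^s\to\{0,1\}$ as
$$\sum_z\ \sum_{|q|\le a}\ \Pr_Z\left[U^{(zZ)^\circ}(q)=f\right].$$
Here $z$ ranges over the $2^{M-d(M)}$ strings of length $M$ with zeros in the marked positions, and $Z$ is a uniformly random infinite sequence. The weights are lower semicomputable. Their sum is at most $2^{M-d(M)+a+1}\le2^s/(4s^2)$.

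Call $f$ *alive* if it agrees with the values of $\psi$ defined so far. Whenever the total weight of the alive functions is seen to exceed $1/s^2$, define $\psi$ on the next unused $s$-bit input. Choose the value so that functions of total weight more than $1/(2s^2)$ cease to be alive. This happens at most $2^{s-1}$ times, so we never run out of inputs. In the end, the functions that extend $\psi$ on $\{0,1\}^s$ have total weight at most $1/s^2$.

For large $s$, the first $M$ bits of $\Omega$ effectively determine the graph of $\psi$ on $\{0,1\}^s$. We now enumerate an open set $V_s$. For each $z\in\{0,1\}^M$, try to compute that graph as if $z$ were a prefix of $\Omega$. If a graph is obtained, enumerate the sequences $zZ$ for which some program of length at most $a$ prints a total extension of it with oracle $(zZ)^\circ$. Stop if the measure enumerated for this $z$ is about to exceed $2^{-M}/s^2$.

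The measure of $V_s$ is at most $1/s^2$, so $\Omega\notin V_s$ for all large $s$. For the true prefix of $\Omega$ the enumeration is never stopped, by the bound on the weights. Hence, for all large $s$, every total extension of $\psi$ on $\{0,1\}^s$ has $X$-complexity greater than $a$. Such an extension can be read off any $(s+O(1))$-completion. Therefore $\pi_X(m)\ge d(m)-O(\log m)$. The statement about $\sigma_X$ follows from Corollary 1. ∎

**Proof of Theorem 5.** In both directions it suffices to treat long strings, since finitely many values can be built into an algorithm.

*(b) implies (a).* Pairs with $i+j>n$ are served by the $n+1$ sets obtained by fixing a prefix of $x$. For $i+j\le n$, let $\varphi(x,i,j)\in\{0,1\}^{2^n}$ be the characteristic vector of the set $B$ from the proof of Theorem 1(a). This partial computable function is defined whenever $(i,j)\in P_x$. We need a short list containing its value.

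Let $Q\ge2$ be a polynomial in $n$ that exceeds $g(p)$ for all $|p|\le3n$. Put $N=Q^22^n+1$. There are maps $F_1,\dots,F_N:\{0,1\}^{2^n}\to\{0,\dots,Q-1\}$ such that every set of $Q^2$ vectors is mapped *onto* $\{0,\dots,Q-1\}$ by some $F_t$. Indeed, a random map fails on a given set with probability at most $Q(1-1/Q)^{Q^2}\le1/2$, and there are at most $2^{N-1}$ sets. We find such maps by exhaustive search.

For each $t$, form a program $p_t$ that computes $F_t(\varphi(x,i,j))$. Its length is $2n+O(\log n)\le3n$. List all vectors $v$ with $F_t(v)\ne g(p_t)$ for every $t$. There are fewer than $Q^2$ of them, by the choice of the maps. If $\varphi(x,i,j)$ is defined, it is among them. Let $L(x)$ be the union of these lists over all $i,j$, together with the prefix sets.

*(a) implies (b).* Let $p$ be a program of length $m$. Using $X$, we will compute a list of polynomially many numbers that contains $U(p)$ whenever $U(p)$ is defined and less than $2^m$. Then $g(p)$ can be the least number outside the list.

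Let $\lambda$ be a constant chosen below, and put
$$\kappa=\lambda\log m,\qquad n=4m+\kappa,\qquad\gamma=6\cdot2^{-\kappa},\qquad R=\lceil3n/\gamma\rceil .$$
We assume that $m$ is large, so that $\kappa\le m$. The hidden constants below then depend on $e$ but not on $\lambda$.

For each $s<2^m$, form a set $H_s$ by appending an independent random $\kappa$-bit string to every $3m$-bit string. With positive probability the following holds:

> (∗) For every $D\subset\{0,1\}^{3m+\kappa}$ with $|D|\ge R$, fewer than $R$ numbers $s$ satisfy $|D\cap H_s|\ge\gamma|D|$.

Indeed, by (1) and $\gamma R\ge3n$, the probability of failure is at most
$$\sum_{r\ge R}2^{nr+mR-\gamma rR}\le\sum_{r\ge R}2^{-nr}<1 .$$
Fix the first family satisfying (∗).

For a set $B$, write $B_p=\{z\in\{0,1\}^{3m+\kappa}\mid pz\in B\}$. For an $n$-bit string $x$ with prefix $p$, let $\Lambda(x)$ be the set of all $s$ such that some $B\in L(x)$ satisfies
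$$|B_p|\ge R\qquad\text{and}\qquad|B_p\cap H_s|\ge\gamma|B_p|. \tag{5}$$
By (∗), $|\Lambda(x)|\le n^eR$. Call $s$ *popular* if it belongs to $\Lambda(x)$ for at least $2^{3m-1}$ of the $2^{3m+\kappa}$ such strings $x$. There are at most $2^{\kappa+1}n^eR$ popular numbers, which is polynomial in $m$. They can be found using $X$.

It remains to show that $s=U(p)$ is popular if it is defined and less than $2^m$. At least $2^{3m-1}$ strings $z\in H_s$ satisfy $C(z|p)\ge3m-1$. Take any of them and let $x=pz$. Then
$$C(x)\ge C(p)+3m-O(\log m).$$
The model $\{pz'\mid z'\in H_s\}$ is computable from $p$ and $\kappa$. Hence $L(x)$ contains a set $B\ni x$ with
$$C(B)\le C(p)+O(\log m),\qquad\log|B|\le3m+O(\log m).$$
We can describe $x$ by giving $B$, then $p$, and then the position of $z$ in $B_p\cap H_s$. Comparing this with the lower bound on $C(x)$, we get
$$\log|B_p\cap H_s|\ge3m-C(p|B)-O(\log m). \tag{6}$$

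We bound $C(p|B)$ in two ways. First, $C(p|B)\le m+O(1)$. So (6) gives $|B_p|\ge2^{2m-O(\log m)}\ge R$ for large $m$.

Second, at most $2|B|/|B_p|$ strings $p'$ of length $m$ have $|B_{p'}|\ge2^{\lfloor\log|B_p|\rfloor}$. Therefore $C(p|B)\le3m-\log|B_p|+O(\log m)$, and (6) gives
$$|B_p\cap H_s|\ge m^{-O(1)}|B_p|.$$
The exponent does not depend on $\lambda$, so we can choose $\lambda$ to make the right side at least $\gamma|B_p|$.

Thus (5) holds, and $s\in\Lambda(x)$ for at least $2^{3m-1}$ strings $x$. Hence $s$ is popular. ∎
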